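# How Much Can Smoothing of Discrete Variables Gain? Sharp First-Order Bounds under Independence and a Sign Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complete-smoothing estimator of Li, Simar and Zelenyuk smooths the discrete regressors and gives each cell its own bandwidth for the continuous ones. Optimally tuned, it is asymptotically no worse than separate estimation in each cell. We determine how much better it can be. We consider local linear estimation of fixed regression functions, with smoothing parameters of the usual orders and $d$ continuous regressors independent of the discrete ones. We assume that every contrast of the regression functions has a nonpositive inner product with its Laplacian. For cells with equal probabilities and error variances, the ratio of the two optimal asymptotic integrated squared errors is then at least $[d(d+4)/(d+2)^2]^{d/(d+4)}$, for any number of cells and any symmetric nonnegative discrete kernel. This constant is sharp, even for the Racine–Li kernel. With one continuous regressor, the largest possible reduction in error is about 11.1%, and for two cells it is about 2.6%. We also find the best constant for each number of such cells, and a sharp bound for unequal probabilities and variances. Examples show that neither the sign condition nor the symmetry of the kernel can be dropped.

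**Keywords:** Discrete regressors, Local linear smoothing, Bias cancellation, Relative efficiency, Monotone operators

**JEL Classification:** C13, C14

## 1 Introduction

A discrete regressor can enter a kernel regression in two ways. One can split the sample into cells and estimate in each cell separately, or one can let the cells share observations through a discrete kernel. The second approach goes back to Aitchison and Aitken (1976), and was developed for regression by Racine and Li (2004) and Li and Racine (2004). Its benefit is clear when a discrete regressor is irrelevant, since cross-validation can then smooth that regressor out (Hall et al., 2007). When the regressor is relevant, the size of the benefit is much less clear.

Li, Simar and Zelenyuk (2013, 2016), hereafter LSZ, observed that the usual implementation, which they call simple-smoothing, forces one continuous bandwidth on all cells. It can therefore lose badly to separate estimation. Their complete-smoothing estimator has one bandwidth per cell and also smooths the discrete variable. It contains both competitors as special cases, so its optimal error cannot exceed theirs. This argument does not measure the improvement. In particular, it leaves open what smoothing the discrete variable adds once each cell has its own bandwidth.

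For purely discrete data, Kiefer and Racine (2009) give conditions under which smoothing lowers the mean squared error, and Heiler and Mareckova (2021) derive optimal weights for combining cell means. There the gain is a reduction in variance. With continuous regressors, and smoothing parameters of the orders appropriate for relevant regressors, the expansions of Li and Racine (2004) and LSZ show that the discrete kernel leaves the leading variance unchanged. A first-order gain must come from cancellation between the bias of the discrete kernel and that of the continuous one. Such cancellation can be powerful: a combination of two kernel estimators can remove the leading bias entirely (Schucany and Sommers, 1977). With $G$ cells there are $G$ bandwidths and up to $G(G-1)/2$ discrete weights to tune, so one might expect the gain to grow with $G$. We know of no earlier bound on it.

We give sharp bounds when the continuous and discrete regressors are independent and the regression functions satisfy a sign condition. For two cells and one continuous regressor, the condition says that the difference $\delta$ of the two curves has a nonpositive inner product with $\delta''$. If the cells have equal probabilities and variances and there is one continuous regressor, the optimal asymptotic error of complete-smoothing is at least $(5/9)^{1/5}\approx0.889$ times that of separate estimation. This holds for every $G$ and every symmetric nonnegative discrete kernel, and no larger constant does. We obtain the corresponding constants for every dimension, for each fixed $G$, and, uniformly in $G$, for every degree of imbalance between the cells. For two balanced cells we also give a bound that needs no sign condition.

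The main difficulty is that the two smoothing operations do not commute when the bandwidths differ, so the cross term in the squared bias has no definite sign. We test the bias against a nonlinear monotone transformation of the regression functions. Monotonicity disposes of all symmetric discrete kernels at once, and the transformation can be built so that nothing is lost in the extremal cases.

Section 2 defines the estimator and its asymptotic risk. Section 3 states the bounds, Section 4 gives the extremal examples and counterexamples, and Section 5 concludes. The assumptions, proofs and auxiliary lemmas are in Appendices A–C.

## 2 Complete-Smoothing and Its Asymptotic Risk

Let $X_i\in\mathbb R^d$ be the continuous regressors, and let $Z_i\in\{1,\dots,G\}$, $G\ge2$, label the cell determined by all the discrete regressors. The model is

$$Y_i=m_{Z_i}(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$

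Throughout, $X_i$ has density $f$ and is independent of $Z_i$, as in the simulations of LSZ. Write $p_k=P(Z_i=k)$ and $\sigma_k^2(x)=\mathrm{Var}(\varepsilon_i\mid X_i=x,Z_i=k)$.

The estimator $\widetilde m_k(x)$ is the intercept $\alpha_0$ in the minimizer of

$$\sum_{i=1}^n\big[Y_i-\alpha_0-\alpha_1^\top(X_i-x)\big]^2\,\lambda_{kZ_i}\,K_{h(Z_i)}(X_i-x),\tag{2.2}$$

where $K_h(x)=h^{-d}K(x/h)$, $\lambda_{kk}=1$ and $\lambda_{kj}=\lambda_{jk}\ge0$. For $G=2$ and $d=1$ this is the estimator (3.1) of LSZ (2013). For general $G$ we allow any symmetric weights, which includes the ordered and unordered product kernels of Racine and Li (2004).

For a trimming weight $M$, put $\langle\varphi,\psi\rangle=\int\varphi\psi fM\,dx$ and

$$\mathrm{ISE}=\sum_kp_k\|\widetilde m_k-m_k\|^2 .$$

We write the smoothing parameters on their usual scales:

$$h^2(k)=a_kn^{-2/(d+4)},\qquad\lambda_{kj}=\ell_{kj}n^{-2/(d+4)}\quad(j\ne k),\tag{2.3}$$

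with $a_k>0$ and $\ell_{kj}=\ell_{jk}\ge0$. Let $\int xx^\top K=\mu_2I$ and $\nu_0=\int K^2$, and let $\Delta$ be the Laplacian. Define

$$u_k=-\tfrac12\mu_2\Delta m_k,\qquad U_k=\|u_k\|^2,\qquad v_k=\nu_0\int\sigma_k^2M\,dx .$$

We call $U_k$ the roughness of cell $k$. Up to sign, the rescaled leading bias in that cell is

$$b_k=a_ku_k+\sum_{j\ne k}\ell_{kj}\frac{p_j}{p_k}(m_k-m_j),\tag{2.4}$$

and the asymptotic risk is

$$R(a,\ell)=B+V,\qquad B=\sum_kp_k\|b_k\|^2,\qquad V=\sum_kv_ka_k^{-d/2}.\tag{2.5}$$

For $G=2$ and $d=1$, $n^{1/5}R$ is the leading term $\Phi$ in Theorem 3.2 of LSZ (2013). We need a uniform version of this standard expansion.

**PROPOSITION 2.1.** *Under Assumptions 1–3 in Appendix A, $n^{4/(d+4)}\mathrm{ISE}\to R(a,\ell)$ in probability, uniformly over compact sets of parameters with $a_k>0$ and $\ell_{kj}\ge0$.*

Let $R_{\rm com}$ be the infimum of $R$ over all $(a,\ell)$. Let $R_{\rm sep}$ be the infimum subject to $\ell=0$, and $R_{\rm sim}$ the infimum subject to $a_1=\dots=a_G$. These are the optimal risks of complete-smoothing, separate estimation and simple-smoothing. Put

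$$\gamma=\frac d{d+4},\qquad\beta=\frac d{d+2}=\frac{2\gamma}{1+\gamma},\qquad C_\gamma=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}.$$

Optimizing over a common scale factor gives

$$\inf_{s>0}R(sa,s\ell)=C_\gamma B^\gamma V^{1-\gamma},\qquad R_{\rm sep}=C_\gamma\sum_k(p_kU_k)^\gamma v_k^{1-\gamma}.\tag{2.6}$$

In this notation, the comparison made by LSZ is $R_{\rm com}\le\min(R_{\rm sep},R_{\rm sim})$.

## 3 Sharp Bounds on the Gain

A contrast is a function $\delta=\sum_kt_km_k$ with $\sum_kt_k=0$. Our sign condition is

$$\langle\delta,\Delta\delta\rangle\le0\quad\text{for every contrast }\delta.\tag{S}$$

It places no restriction on the part common to all the $m_k$, and for two cells it is a single inequality. If $fM$ is constant on a box and zero outside it, Green's formula shows that (S) holds in each of the following cases:

- the regression functions agree on the boundary of the box;
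- their normal derivatives agree there;
- their differences are periodic on the box.

Call the design *balanced* if $p_k=1/G$ and $v_k=v$ for all $k$. For such designs we can find the smallest risk compatible with given roughnesses. Label the cells so that $U_1\ge\dots\ge U_G$, and put $U_{G+1}=0$. Let $\mathcal A=\{a:0<a_1\le\dots\le a_G\}$. For $a\in\mathcal A$ write

$$\bar a_j=\frac{a_1+\dots+a_j}j,\qquad w_1=a_1^2,\qquad w_j=j\bar a_j^2-(j-1)\bar a_{j-1}^2\quad(j\ge2),$$

and define

$$R_*(U)=\inf_{a\in\mathcal A}\Big\{\frac1G\sum_j(U_j-U_{j+1})\,j\bar a_j^2+v\sum_ja_j^{-d/2}\Big\},\qquad
\kappa_{G,d}=\inf_{a\in\mathcal A}\left(\frac{\sum_ja_j^{-d/2}}{\sum_jw_j^{-d/4}}\right)^{1-\gamma}.$$

**THEOREM 3.1.** *Let Assumptions 1–3 and (S) hold, and let the design be balanced. Then*

$$R_{\rm com}\ \ge\ R_*(U)\ \ge\ \kappa_{G,d}\,R_{\rm sep}.\tag{3.1}$$

*For every nonzero $U$, there is a sequence of such models whose roughnesses converge to $U$ and for which $\limsup R_{\rm com}\le R_*(U)$. For every $G$ and $d$, the constant $\kappa_{G,d}$ is the infimum of $R_{\rm com}/R_{\rm sep}$ over such models.*

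For two cells and one continuous regressor, setting $r=h(1)/h(2)$ gives

$$\kappa_{2,1}=\min_{0<r\le1}\left(\frac{1+r}{1+r\,[1-(1-r^2)^2/2]^{-1/4}}\right)^{4/5}.\tag{3.2}$$

Numerically this is about $0.974$, with the minimum near $r=0.35$. Under (S), smoothing a balanced binary regressor thus saves at most about 2.6% of the risk.

The main result is a bound that does not depend on $G$ and does not require balance. Measure imbalance by

$$\vartheta=\frac{\min_k\theta_k}{\max_k\theta_k}\in(0,1],\qquad\theta_k=\big(p_k^{3-\gamma}v_k^{\gamma-1}\big)^{1/2},$$

and define

$$\kappa_d=\Big(\frac{\beta^2}{\gamma}\Big)^\gamma=\left[\frac{d(d+4)}{(d+2)^2}\right]^{d/(d+4)},\qquad
H_d(\vartheta)=\min_{0\le s\le1}\frac{[s+(1-s)\vartheta^\beta]^{1+\gamma}}{[s+(1-s)\vartheta^2]^\gamma}.$$

A balanced design has $\vartheta=1$, and $H_d(1)=1$.

**THEOREM 3.2.** *Under Assumptions 1–3 and (S), for every number of cells,*

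$$\kappa_d\,H_d(\vartheta)\,R_{\rm sep}\ \le\ R_{\rm com}\ \le\ R_{\rm sep}.\tag{3.3}$$

*For every $d$ and every $\vartheta\in(0,1]$, no larger constant on the left is valid for all $G$. In balanced designs, $\kappa_{G,d}\to\kappa_d$ as $G\to\infty$. Moreover, $\kappa_d$ remains the best constant for balanced designs if only the unordered Racine–Li product kernel is allowed, with the numbers of discrete regressors and levels unrestricted.*

The first values are $\kappa_1=(5/9)^{1/5}\approx0.889$, $\kappa_2=(3/4)^{1/3}\approx0.909$ and $\kappa_3=(21/25)^{3/7}\approx0.928$. As an indication of the effect of imbalance, $H_1(1/2)\approx0.96$.

Since Proposition 2.1 is uniform, the bound covers data-driven tuning. Under the conditions of Theorem 3.2, any choice of smoothing parameters for which $a_k$, $1/a_k$ and $\ell_{kj}$ are $O_P(1)$ satisfies

$$n^{4/(d+4)}\,\mathrm{ISE}\ \ge\ \kappa_dH_d(\vartheta)R_{\rm sep}-o_P(1).\tag{3.4}$$

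The choice may even depend on the true regression functions.

We can also quantify the advantage of complete- over simple-smoothing. Take a balanced design satisfying (S), with a common bandwidth $a$. The cross term in $B$ is $2aG^{-1}\sum_{j<k}\ell_{kj}\langle u_k-u_j,m_k-m_j\rangle\ge0$, so $\ell=0$ is optimal for simple-smoothing. Then (2.6) and (3.3) give

$$\kappa_dJ\le\frac{R_{\rm com}}{R_{\rm sim}}\le J,\qquad J=\frac{R_{\rm sep}}{R_{\rm sim}}=\frac{G^{-1}\sum_kU_k^\gamma}{(G^{-1}\sum_kU_k)^\gamma}.\tag{3.5}$$

In such designs, apart from a factor between $\kappa_d$ and one, the whole improvement comes from the cell-specific bandwidths.

Finally, for two balanced cells the sign condition can be replaced by a measure of its failure. Let $\delta=m_1-m_2$. Put $\rho=0$ if (S) holds, and $\rho=\langle\delta,\Delta\delta\rangle/(\|\delta\|\,\|\Delta\delta\|)$ otherwise.

**THEOREM 3.3.** *Under Assumptions 1–3, in a balanced design with $G=2$,*

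$$R_{\rm com}\ge(1-\rho)^\gamma\,\kappa_{2,d}\,R_{\rm sep}.\tag{3.6}$$

*If $m_2=-m_1$, then $R_{\rm com}\le(1-\rho^2)^\gamma R_{\rm sep}$.*

For two balanced cells, the ratio $R_{\rm com}/R_{\rm sep}$ can therefore be close to zero only if $\Delta\delta$ is nearly a positive multiple of $\delta$.

## 4 Examples

Examples 1–3 prove the sharpness statements, and they share one construction. Let $X$ be uniform on $[-1,2]^d$, choose $M$ so that $fM$ is the indicator of $[0,1]^d$, and let $p_k=1/G$. Any positive $v_k$ can be obtained with constant error variances.

Let $A=\mathrm{diag}(a_k)$, and define the matrix $L$ by $(Lt)_k=\sum_{j\ne k}\ell_{kj}(t_k-t_j)$. Take an integer $F\ge2$ and distinct nonnegative integers $s_j$. The functions $\psi_j(x)=\sqrt2\cos(\pi F^{s_j}x_1)$ are orthonormal, and

$$-\tfrac12\mu_2\Delta\psi_j=\omega_j\psi_j,\qquad\omega_j=\tfrac12\mu_2\pi^2F^{2s_j}.$$

Given vectors $y^{(j)}\in\mathbb R^G$, set

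$$z^{(j)}=(A+L/\omega_j)^{-1}y^{(j)},\qquad m_k=\sum_jz_k^{(j)}\psi_j/\omega_j.\tag{4.1}$$

These functions satisfy (S), and

$$u_k=\sum_jz_k^{(j)}\psi_j,\qquad b_k=\sum_jy_k^{(j)}\psi_j.\tag{4.2}$$

### Example 1: nested groups of cells

Fix target values $U_1\ge\dots\ge U_G\ge U_{G+1}=0$ and any positive $a_1,\dots,a_G$, not necessarily ordered. Let $S_j=\{1,\dots,j\}$, and let $\bar a_j$ be the average of $a_k$ over $S_j$. Take

$$s_j=G-j,\qquad\ell_{k,k+1}=F^{2(G-k)-1},\qquad y^{(j)}=(U_j-U_{j+1})^{1/2}\,\bar a_j\mathbf 1_{S_j},$$

with zero weights between non-adjacent cells.

As $F\to\infty$, the ratio $\ell_{k,k+1}/\omega_j$ tends to infinity for $k<j$ and to zero for $k\ge j$. Apply Lemma C.4 with $\mathcal N$ the space of vectors constant on $S_j$. It gives $z^{(j)}\to(U_j-U_{j+1})^{1/2}\mathbf 1_{S_j}$. By (4.2),

$$\|u_k\|^2\to U_k,\qquad B=\frac1G\sum_j(U_j-U_{j+1})\,j\bar a_j^2.\tag{4.3}$$

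At the $j$th frequency, the $j$ roughest cells have almost the same signal and share its bias equally.

### Example 2: many cells

Let $(\theta_k)$ be a periodic sequence taking both values $\vartheta$ and $1$, and write $\mathrm{av}$ for the average over a period. In Example 1 choose

$$v_k=\theta_k^{-2/(1-\gamma)},\qquad U_k=k^{-1/\gamma},\qquad a_k=k^{2/d}\theta_k^{\beta-2}.$$

This design has imbalance $\vartheta$. The power laws play the same role as in the usual proof that Hardy's inequality is sharp (Hardy et al., 1952).

We have $\bar a_j\sim\beta\,\mathrm{av}(\theta^{\beta-2})j^{2/d}$ and, for $j<G$, $U_j-U_{j+1}\sim\gamma^{-1}j^{-1-1/\gamma}$. The term $j=G$ in the sum in (4.3) is bounded. Hence, as $G\to\infty$,

$$GB\sim\frac{\beta^2}\gamma\big[\mathrm{av}(\theta^{\beta-2})\big]^2\log G,\qquad V\sim\mathrm{av}(\theta^{\beta-2})\log G,\qquad\sum_kU_k^\gamma v_k^{1-\gamma}\sim\mathrm{av}(\theta^{-2})\log G.$$

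Let first $F\to\infty$ and then $G\to\infty$. By (2.6), the upper limit of $R_{\rm com}/R_{\rm sep}$ is at most

$$\kappa_d\frac{[\mathrm{av}(\theta^{\beta-2})]^{1+\gamma}}{\mathrm{av}(\theta^{-2})}=\kappa_d\frac{[s+(1-s)\vartheta^\beta]^{1+\gamma}}{[s+(1-s)\vartheta^2]^\gamma},\qquad s=\frac{\mathrm{av}(I\{\theta=1\})}{\mathrm{av}(\theta^{-2})}.$$

For $\vartheta=1$ the design is balanced and this equals $\kappa_d$. For $\vartheta<1$, periodic sequences give a set of values of $s$ that is dense in $[0,1]$, so the expression comes arbitrarily close to $\kappa_dH_d(\vartheta)$.

### Example 3: the Racine–Li product kernel

Take a balanced design with $q$ discrete regressors of $N\ge2$ levels each, so the cells are $k\in\{1,\dots,N\}^q$. The kernel is $\prod_r\lambda_r^{I(k_r\ne k_r')}$, with $\lambda_r=\ell_rn^{-2/(d+4)}$. On the scale (2.3), the weight between two distinct cells converges to $\ell_r$ if they differ in regressor $r$ only, and to zero otherwise. By Proposition 2.1 we may use these limiting weights.

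Let $\zeta=1-1/N$. For $0\le j\le q$, let $S_j$ be the set of cells with none of their first $j$ coordinates equal to $N$. It has probability $\zeta^j$. Define

$$\tau(k)=\max\{j:k\in S_j\},\qquad a_k=\zeta^{2\tau(k)/d},\qquad D_0=1,\qquad D_j=\zeta^{-j/\gamma}(1-\zeta^{1/\gamma})\quad(j\ge1).$$

Let $\bar a_j$ be the average of $a_k$ over $S_j$. In (4.1) take $s_j=j$, $\ell_r=F^{2r-1}$ and $y^{(j)}=D_j^{1/2}\bar a_j\mathbf 1_{S_j}$.

Now $\ell_r/\omega_j$ tends to infinity for $r>j$ and to zero for $r\le j$. On $S_j$, the value $a_k$ depends only on the coordinates after the $j$th. Lemma C.4 therefore applies with $\mathcal N$ the functions of the first $j$ coordinates, and gives $z^{(j)}\to D_j^{1/2}\mathbf 1_{S_j}$. Thus $\|u_k\|^2\to\zeta^{-\tau(k)/\gamma}$.

In this limit, $U_k^\gamma$ and $a_k^{-d/2}$ both have average $q(1-\zeta)+1$ over the cells. Summing a geometric series gives, for fixed $N$,

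$$\bar a_j=\zeta^{2j/d}\Big[\frac{1-\zeta}{1-\zeta^{1/\beta}}+O\big(\zeta^{(q-j)/\beta}\big)\Big],\qquad
B=\sum_{j=0}^qD_j\zeta^j\bar a_j^2=q\,\frac{(1-\zeta^{1/\gamma})(1-\zeta)^2}{(1-\zeta^{1/\beta})^2}+O(1).$$

Let $F\to\infty$ and then $q\to\infty$. By (2.6), the ratio of $\inf_sR(sa,s\ell)$ to $R_{\rm sep}$ converges to

$$\left[\frac{(1-\zeta^{1/\gamma})(1-\zeta)}{(1-\zeta^{1/\beta})^2}\right]^\gamma.$$

As $N\to\infty$, this tends to $(\beta^2/\gamma)^\gamma=\kappa_d$.

### Example 4: dropping the sign condition or the symmetry

For two balanced cells with $m_1(x)=e^{x_1}=-m_2(x)$, we have $\rho=1$, and Theorem 3.3 gives $R_{\rm com}=0$. Without (S), therefore, no positive constant is valid in (3.3).

Now keep (S) and a balanced design, but allow asymmetric weights. Let each cell $k\ge2$ borrow from cell 1 with weight $\ell_{k1}=\ell$, and let all other weights vanish. With $\psi$ and $\omega$ one of the pairs above, take $m_1=\psi$ and

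$$a_k=a,\qquad m_k=\frac{\ell}{\ell+a\omega}\,\psi\qquad(k\ge2).$$

Then $b_k=0$ for $k\ge2$. Choose $a_1$ optimally, and let $a\to\infty$ and $\ell/a\to\infty$. Only the risk of cell 1 remains, while all the roughnesses converge to $U_1$. Hence $R/R_{\rm sep}\to1/G$, and symmetry is needed for a bound free of $G$.

### Example 5: the simulation designs of LSZ

LSZ (2013) take $X$ uniform on $[-2,2]$. The integral $\int_{-2}^2\delta\delta''$ equals $-2\pi^2(4-0.4/\pi)$ in their Examples 1 and 5, $-1/3$ in Example 3, and $-0.96$ in Example 4. So (S) holds in these four designs when the trimming is light. In their Example 2 the integral is $8/3$, and (S) fails.

These designs are far from balanced, with probabilities $3/4$ and $1/4$ and error standard deviations $1$ and $2$. This gives $\vartheta=3^{-7/5}4^{-2/5}\approx0.12$, and the constant in (3.3) is about $0.65$.

## 5 Conclusion

When the continuous and discrete regressors are independent and (S) holds, the first-order gain from symmetric smoothing over cells is bounded in terms of the dimension and the imbalance alone. For balanced cells and one continuous regressor, it is at most about 2.6% with two cells and 11.1% with any number, and both limits are sharp. In such designs, separate estimation is nearly as good as the best complete-smoothing estimator.

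These are statements about fixed regression functions and smoothing parameters of the orders (2.3). They do not limit the gains from heavy pooling when cells are very small, or when their regression functions coincide or approach each other with $n$. The case in which the distribution of $X$ varies across cells remains open, because the weights in (2.4) then depend on $x$.

## A Assumptions

**ASSUMPTION 1.** The observations are i.i.d., $X_i$ is independent of $Z_i$, all $p_k$ are positive, and $\mathrm E(\varepsilon_i\mid X_i,Z_i)=0$. The model does not change with $n$.

**ASSUMPTION 2.** The kernel $K$ is a Lipschitz probability density on $\mathbb R^d$ with compact support, $K(-x)=K(x)$, and $\int xx^\top K=\mu_2I$.

**ASSUMPTION 3.** The weight $M$ is bounded, measurable and nonnegative, with compact support. On a neighbourhood of that support, $f$ is continuous and positive, each $\sigma_k^2$ is continuous, and each $m_k$ is twice continuously differentiable. All $v_k$ are positive, and at least one $U_k$ is positive.

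## B Proofs of the Main Results

**Proof of Proposition 2.1.** Put $g=n^{-1/(d+4)}$, so that $ng^{d+4}=1$ and $h(k)=g\eta_k$, where $\eta_k=a_k^{1/2}$ lies in a compact subinterval of $(0,\infty)$. For continuous $\psi$,

$$\frac1n\sum_{Z_i=j}K_{g\eta}(X_i-x)\,\psi\Big(\frac{X_i-x}g\Big)=p_jf(x)\int K(z)\psi(\eta z)\,dz+o_P(1),\tag{B.1}$$

uniformly in $\eta$ and in $x\in\operatorname{supp}M$. To see this, cover a small neighbourhood of the support by a grid of $O(g^{-d})$ cubes of side $\epsilon g$. Each cube has an expected count of order $g^{-4}$ in each cell. By Chernoff's bound, all counts are uniformly $1+o_P(1)$ times their means. Thus the left side is a Riemann sum up to an error that vanishes with $\epsilon$.

Let $r_i(x)=(1,(X_i-x)^\top/g)^\top$ and

$$W_j(x,\eta)=\frac1{ng^2}\sum_{Z_i=j}K_{g\eta}(X_i-x)\,r_i(x)\,\varepsilon_i .$$

Assumptions 1–3 give $\mathrm E\|W_j(\cdot,\eta)\|^2\le C$ and $\mathrm E\|W_j(\cdot,\eta)-W_j(\cdot,\eta')\|^2\le C(\eta-\eta')^2$. By Kolmogorov's chaining argument, $\eta\mapsto W_j(\cdot,\eta)$ is uniformly $O_P(1)$ and stochastically equicontinuous in this norm.

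Write the normal equations of (2.2) with regressors $r_i(x)$ and responses $Y_i-m_k(x)-\nabla m_k(x)^\top(X_i-x)$, and divide them by $n$. By (B.1), their matrix is $p_kf(x)\,\mathrm{diag}(1,\mu_2\eta_k^2I)+o_P(1)$. Use a second-order Taylor expansion in cell $k$ and continuity in the other cells. The right side is then

$$g^2\Big[-p_kf(x)b_k(x)(1,0,\dots,0)^\top+W_k(x,\eta_k)+g^2\sum_{j\ne k}\ell_{kj}W_j(x,\eta_j)+o_P(1)\Big].$$

Let $\xi_k(\eta)$ be the first coordinate of $W_k(\cdot,\eta)/(p_kf)$. It follows that, uniformly in the parameters,

$$\big\|g^{-2}(\widetilde m_k-m_k)+b_k-\xi_k(\eta_k)\big\|=o_P(1).\tag{B.2}$$

Fix $\eta$. For a bounded function $\varphi$, the variable $\langle\xi_k(\eta),\varphi\rangle$ has mean zero and variance $O(g^d)$. Also

$$\|\xi_k(\eta)\|^2=\frac1n\sum_{Z_i=Z_{i'}=k}\varepsilon_i\varepsilon_{i'}\chi_n(X_i,X_{i'}),\qquad
\chi_n(z,z')=g^d\!\int K_{g\eta}(z-x)K_{g\eta}(z'-x)\frac{M(x)}{p_k^2f(x)}\,dx .$$

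The function $\chi_n$ is uniformly bounded, and vanishes unless its arguments are within $O(g)$ of each other and of $\operatorname{supp}M$. Hence the off-diagonal part has second moment $O(g^d)$. The mean of the diagonal part tends to $v_k\eta^{-d}/p_k$. Truncating $\varepsilon_i^2$ and applying Chebyshev's inequality shows that this part converges to the same limit in probability.

Equicontinuity makes these limits uniform in $\eta$. Since $b_k$ is a combination of finitely many fixed functions with bounded coefficients, (B.2) gives the result. ∎

**Proof of Theorem 3.1.** Fix $(a,\ell)$, and let $\bar a_j$ denote the mean of the $j$ smallest $a_k$. We first show that

$$\sum_k\|b_k\|^2\ge\sum_j(U_j-U_{j+1})\,j\bar a_j^2.\tag{B.3}$$

By continuity we may assume that all $\ell_{kj}$ are positive. Condition (S) is the hypothesis (C.1) of Appendix C. Apply Lemma C.3 with $\alpha_k=a_k$, $\pi_{kj}=\ell_{kj}$ and $q_k=1$, and let $U_k'\ge U_k$ be the numbers it provides.

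Put $N(s)=\#\{k:U_k'>s\}$ and $c(s)=\bar a_{N(s)}$, with $\bar a_0=0$. This function is nonincreasing, so the lemma gives

$$\sum_k\|b_k\|^2\ge\int_0^\infty\Big[2c(s)\sum_{k:U_k'>s}a_k-N(s)c^2(s)\Big]ds\ge\int_0^\infty N(s)\,\bar a_{N(s)}^2\,ds .$$

Since $j\bar a_j^2$ increases with $j$ and $N(s)\ge\#\{k:U_k>s\}$, (B.3) follows. This argument applies to any vectors $m_k,u_k$ in a Hilbert space that satisfy (C.1).

In a balanced design $V$ is unchanged by sorting the $a_k$, so (B.3) gives $R_{\rm com}\ge R_*(U)$. Example 1, with $a$ nearly optimal in the definition of $R_*(U)$, provides the sequence of models in the statement.

By summation by parts, the right side of (B.3) is $\sum_jU_jw_j$. Optimizing the scale of $a$ gives

$$\frac{R_*(U)}{R_{\rm sep}}=\inf_{a\in\mathcal A}\frac{(\sum_jU_jw_j)^\gamma(\sum_ja_j^{-d/2})^{1-\gamma}}{\sum_jU_j^\gamma}.$$

Hölder's inequality gives $\sum_jU_j^\gamma\le(\sum_jU_jw_j)^\gamma(\sum_jw_j^{-d/4})^{1-\gamma}$. This proves the second inequality in (3.1).

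Equality in Hölder's inequality holds for $U_j=w_j^{-1/(1-\gamma)}$. To prove that $\kappa_{G,d}$ is sharp, it remains to check that these $U_j$ are nonincreasing. For $a\in\mathcal A$, the sums $A_j=j\bar a_j$ satisfy $2A_j\le A_{j-1}+A_{j+1}$. By the Cauchy–Schwarz inequality,

$$\frac{2A_j^2}j\le\frac{(A_{j-1}+A_{j+1})^2}{2j}\le\frac{A_{j-1}^2}{j-1}+\frac{A_{j+1}^2}{j+1},$$

where the first term on the right is read as zero for $j=1$. This says that $w_j\le w_{j+1}$, as required. ∎

**Proof of Theorem 3.2.** The upper bound is immediate. For the lower bound we may again assume that all $\ell_{kj}$ are positive. Apply Lemma C.3 with

$$\alpha_k=p_k^2a_k,\qquad\pi_{kj}=p_kp_j\ell_{kj},\qquad q_k=p_k^{-3}.$$

Then $y_k=p_k^2b_k$ and $\sum_kq_k\|y_k\|^2=B$. Taking $c(s)=\xi s^{(\gamma-1)/2}$ with $\xi\ge0$ gives

$$B\ge\frac{4\xi}{1+\gamma}\sum_kp_k^2a_k(U_k')^{(1+\gamma)/2}-\frac{\xi^2}\gamma\sum_kp_k^3(U_k')^\gamma .$$

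Let $P$ denote the first sum, and put $r_k=(p_kU_k')^\gamma v_k^{1-\gamma}$. The second sum is $\sum_kr_k\theta_k^2$. Maximizing over $\xi$ and using $4\gamma/(1+\gamma)^2=\beta^2/\gamma$, we obtain

$$B\ge\frac{\beta^2}\gamma\,\frac{P^2}{\sum_kr_k\theta_k^2}.\tag{B.4}$$

Since $\beta=(1-\beta)d/2$, Hölder's inequality eliminates the bandwidths:

$$P^\beta V^{1-\beta}\ge\sum_kp_k^{2\beta}(U_k')^\gamma v_k^{1-\beta}=\sum_kr_k\theta_k^\beta.\tag{B.5}$$

We have $\beta(1+\gamma)=2\gamma$ and $(1-\beta)(1+\gamma)=1-\gamma$. Therefore (2.6), (B.4) and (B.5) yield

$$R(a,\ell)\ge C_\gamma B^\gamma V^{1-\gamma}\ge\kappa_d\,\frac{(\mathrm E_r\theta^\beta)^{1+\gamma}}{(\mathrm E_r\theta^2)^\gamma}\;C_\gamma\sum_kr_k,$$

where $\mathrm E_r$ is the average with weights proportional to $r_k$. As $U_k'\ge U_k$, we have $C_\gamma\sum_kr_k\ge R_{\rm sep}$.

The fraction is unchanged by rescaling $\theta$, so suppose that $\theta_k\in[\vartheta,1]$. Write $\mathrm E_r\theta^2=s+(1-s)\vartheta^2$ with $s\in[0,1]$. The concave function $z^{\beta/2}$ lies above its chord on $[\vartheta^2,1]$, so $\mathrm E_r\theta^\beta\ge s+(1-s)\vartheta^\beta$. The fraction is thus at least $H_d(\vartheta)$, which proves (3.3).

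Example 2 proves sharpness for each $\vartheta$. Together with (3.3) and Theorem 3.1, it also gives $\kappa_{G,d}\to\kappa_d$. Example 3 proves the last assertion. ∎

**Proof of Theorem 3.3.** For $\rho=0$ the lower bound is Theorem 3.1, so let $\rho>0$. Put $s=a_1u_1+a_2u_2$ and $z=a_1u_1-a_2u_2$. Then

$$2(\|b_1\|^2+\|b_2\|^2)=\|s\|^2+\|z+2\ell_{12}\delta\|^2.\tag{B.6}$$

Let $P$ and $Q$ be the orthogonal projections onto the complements of $u_1-u_2$ and $\delta$, respectively. Since $Pu_1=Pu_2$, we have $\|Pz\|\le\|Ps\|\le\|s\|$. The sum of the rank-one projections $I-P$ and $I-Q$ has norm $1+\rho$, so $\|Pz\|^2+\|Qz\|^2\ge(1-\rho)\|z\|^2$. Hence (B.6) is at least

$$\|s\|^2+\|Qz\|^2\ge\|s\|^2-\|Pz\|^2+(1-\rho)\|z\|^2\ge(1-\rho)\big(\|s\|^2+\|z-Pz\|^2\big).$$

The last bracket is the value of (B.6) when $\ell_{12}=1$ and $(m_1,m_2)$ is replaced by $(-Pz/2,0)$, with $u_1,u_2$ unchanged. These vectors satisfy (C.1), because $Pz\perp u_1-u_2$. So (B.3) holds for the original model with an extra factor $1-\rho$ on the right. By (2.6), $R_{\rm com}\ge(1-\rho)^\gamma R_*(U)$. The inequality $R_*(U)\ge\kappa_{2,d}R_{\rm sep}$ did not use (S), and (3.6) follows.

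If $m_2=-m_1$, take $a_1=a_2=a$. Then $b_1=-b_2=au_1+2\ell_{12}m_1$, and the minimum of $\|b_1\|^2$ over $\ell_{12}\ge0$ is $(1-\rho^2)a^2U_1$. Now apply (2.6). ∎

## C Auxiliary Lemmas

In Lemmas C.1 and C.3, $m_k$ and $u_k$ are arbitrary vectors in a real Hilbert space such that

$$\Big\langle\sum_kt_km_k,\sum_kt_ku_k\Big\rangle\ge0\quad\text{for all }t\in\mathcal C=\Big\{t\in\mathbb R^G:\sum_kt_k=0\Big\}.\tag{C.1}$$

We fix $\alpha_k>0$ and $\pi_{kj}=\pi_{jk}>0$ for $j\ne k$, and write

$$y_k=\alpha_ku_k+\sum_{j\ne k}\pi_{kj}(m_k-m_j).\tag{C.2}$$

The first lemma reduces (C.1) to an equality. It is an elementary instance of the idea of dilating a dissipative system to a conservative one (Sz.-Nagy and Foias, 1970).

**LEMMA C.1.** *There are vectors $m_k',u_k'$ in a larger Hilbert space that satisfy (C.1) with equality for all $t\in\mathcal C$, give the same $y_k$ in (C.2), and have $\|u_k'\|\ge\|u_k\|$.*

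**Proof.** Let $(Lt)_k=\sum_{j\ne k}\pi_{kj}(t_k-t_j)$, $D=\mathrm{diag}(\alpha_k^{-1})$ and $N=LD$. The range of $N$ lies in $\mathcal C$. On $\mathcal C$, the map $N$ is self-adjoint for the inner product $t^\top Dt'$. It is also positive definite, because $t^\top DLDt=0$ forces $Dt$ to be constant, and then $t\in\mathcal C$ forces $t=0$. Thus $e^{-sN}$ decays exponentially on $\mathcal C$.

Let $Q(t)$ be the quadratic form in (C.1), and put

$$\Gamma(t)=2\int_0^\infty Q(e^{-sN}t)\,ds,\qquad t\in\mathcal C.$$

This is a nonnegative quadratic form, so $\Gamma(t)=|\Xi t|^2$ for some linear map $\Xi:\mathcal C\to\mathbb R^G$. Differentiating $\Gamma(e^{-sN}t)$ at $s=0$ gives $\langle\Xi t,\Xi Nt\rangle=Q(t)$.

With $e_k$ the standard basis vectors, define

$$m_k'=m_k\oplus\Xi(e_k-e_1),\qquad u_k'=u_k\oplus(-\Xi Ne_k).$$

For these vectors the form in (C.1) is $Q(t)-\langle\Xi t,\Xi Nt\rangle=0$. The new component of $y_k$ is $-\alpha_k\Xi Ne_k+\Xi Le_k=0$. The norm inequality is clear. ∎

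A map $\Phi$ is *monotone* if $\langle x-x',\Phi(x)-\Phi(x')\rangle\ge0$ for all $x,x'$. The next lemma constructs our test map. Its two steps are series and parallel connections of monotone operators, in the sense of Anderson and Duffin (1969) and Passty (1986). We use the following case of the theorem of Minty (1962): if $\Phi$ is continuous and monotone on a Euclidean space and $\mu\ge0$, then $I+\mu\Phi$ is bijective and its inverse is 1-Lipschitz.

**LEMMA C.2.** *Let $T$ be a skew-symmetric linear map on a Euclidean space $E$. Let $c:(0,\infty)\to[0,\infty)$ be a nonincreasing step function with finitely many steps and bounded support. There is a continuous monotone map $\Phi:E\to E$ such that, for all $x$,*

$$\langle Tx,\Phi(x)\rangle=\int_0^{|Tx|^2}c(s)\,ds,\qquad|\Phi(x)|^2=\int_0^{|Tx|^2}c^2(s)\,ds.\tag{C.3}$$

**Proof.** Say that a step function, with bounded support or not, is *realized* by $\Phi$ if $\Phi$ is continuous and monotone and satisfies (C.3). The zero function is realized by $\Phi=0$. Up to its values at the jumps, any $c$ in the statement is obtained from zero by alternately adding a positive constant and multiplying by the indicator of an interval $(0,s_0]$. We show that both operations preserve realizability.

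*Adding a constant.* If $\Phi$ realizes $c$, then $\Phi+gT$ realizes $c+g$. It is monotone because $T$ is skew, and (C.3) follows by expanding the inner product and the square.

*Truncating.* Let $\Phi$ realize $c$, where $c>0$ everywhere, and let $r>0$ be given by $r^2=\int_0^{s_0}c^2$. Write $J_\mu=(I+\mu\Phi)^{-1}$. The identity $J_\nu x=J_\mu(x+(\mu-\nu)\Phi(J_\nu x))$ shows that $J_\mu x$ is continuous in $\mu\ge0$. Since $\Phi(0)=0$, monotonicity gives $\langle x,\Phi(J_\mu x)\rangle\ge\mu|\Phi(J_\mu x)|^2$. Hence $\Phi(J_\mu x)\to0$ as $\mu\to\infty$.

If $|Tx|^2\le s_0$, put $\mu(x)=0$. Otherwise $|\Phi(x)|>r$, and we choose $\mu(x)>0$ with $|\Phi(J_{\mu(x)}x)|=r$. Set $\hat x=J_{\mu(x)}x$ and $\Psi(x)=\Phi(\hat x)$. Then

$$x=\hat x+\mu(x)\Psi(x),\qquad|\Psi(x)|\le r,\qquad|\Psi(x)|=r\ \text{ if }\mu(x)>0.\tag{C.4}$$

If $\mu(x)>0$, then (C.3) and $c>0$ imply $|T\hat x|^2=s_0$. As $\langle T\Psi(x),\Psi(x)\rangle=0$, we get

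$$\langle Tx,\Psi(x)\rangle=\langle T\hat x,\Phi(\hat x)\rangle=\int_0^{s_0}c .$$

So $\Psi$ satisfies (C.3) for $c\,I_{(0,s_0]}$.

For two points $x_1,x_2$, abbreviate $\mu_i=\mu(x_i)$ and $\Psi_i=\Psi(x_i)$. If $\mu_1>0$, then $|\Psi_1|\ge|\Psi_2|$, and so $\langle\Psi_1,\Psi_1-\Psi_2\rangle\ge\frac12|\Psi_1-\Psi_2|^2$. The same holds with the indices exchanged. By (C.4) and the monotonicity of $\Phi$,

$$\langle x_1-x_2,\Psi_1-\Psi_2\rangle\ge\tfrac12(\mu_1+\mu_2)|\Psi_1-\Psi_2|^2.\tag{C.5}$$

In particular, $\Psi$ is monotone.

To prove continuity, let $x_n\to x$. Along a subsequence on which $\mu(x_n)+\mu(x)$ stays away from zero, (C.5) gives $\Psi(x_n)\to\Psi(x)$. Along a subsequence on which it tends to zero, (C.4) gives $\hat x_n\to x=\hat x$, and the same conclusion follows from the continuity of $\Phi$. ∎

**LEMMA C.3.** *Under (C.1) and (C.2), there are numbers $U_k'\ge\|u_k\|^2$ with the following property. For all $q_k>0$ and every nonincreasing $c:(0,\infty)\to[0,\infty)$ that is square integrable near zero,*

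$$\sum_kq_k\|y_k\|^2\ge\sum_k\int_0^{U_k'}\Big[2\alpha_kc(s)-\frac{c^2(s)}{q_k}\Big]ds.\tag{C.6}$$

**Proof.** Take $m_k',u_k'$ from Lemma C.1, and put $U_k'=\|u_k'\|^2$. By approximation from below, it suffices to treat step functions $c$ as in Lemma C.2.

Append to each of the $2G$ vectors its own new orthogonal coordinate of length $\epsilon>0$, and call the results $m_k'',u_k''$. They are linearly independent and still satisfy (C.1) with equality. Also $\|u_k''\|^2=U_k'+\epsilon^2$, and the corresponding vectors $y_k''$ satisfy $\|y_k''\|\to\|y_k\|$ as $\epsilon\to0$. Let $E$ be the span of all the $m_k''$ and $u_k''$.

Choose $m_0$ in the span of the $u_k''$ such that $\langle m_0,u_k''\rangle=\langle m_k'',u_k''\rangle$ for all $k$. The vectors $x_k=m_k''-m_0$ are linearly independent, and $\langle x_k,u_k''\rangle=0$. Equality in (C.1) for $t=e_j-e_k$ then gives

$$\langle x_j,u_k''\rangle+\langle x_k,u_j''\rangle=0.$$

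Let $P$ be the orthogonal projection onto the span of the $x_k$. Let $S$ be the linear map on $E$ with $Sx_k=u_k''$ and $S=SP$. The last display says that $PS$ is skew. Therefore $T=S-S^*(I-P)$ is skew, and $Tx_k=u_k''$.

Take $\Phi$ from Lemma C.2 and put $\varphi_k=\Phi(x_k)$. By the symmetry of the weights and the monotonicity of $\Phi$,

$$\sum_k\langle y_k'',\varphi_k\rangle=\sum_k\alpha_k\langle Tx_k,\varphi_k\rangle+\sum_{j<k}\pi_{kj}\langle x_k-x_j,\varphi_k-\varphi_j\rangle\ge\sum_k\alpha_k\int_0^{U_k'+\epsilon^2}c .$$

Combine this with $q_k\|y_k''\|^2\ge2\langle y_k'',\varphi_k\rangle-\|\varphi_k\|^2/q_k$ and the second identity in (C.3). Letting $\epsilon\to0$ gives (C.6). ∎

**LEMMA C.4.** *Let $A$ be a positive definite matrix, and let $L_F=L_F'+L_F''$ be a sum of positive semidefinite matrices. Suppose that, as $F\to\infty$, $L_F''\to0$, the kernel of $L_F'$ is a fixed space $\mathcal N$, and the nonzero eigenvalues of $L_F'$, if any, tend to infinity. If $z\in\mathcal N$ and $y-Az\perp\mathcal N$, then $(A+L_F)^{-1}y\to z$.*

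**Proof.** Put $r=(A+L_F)^{-1}y-z$ and $\mathcal E=r^\top(A+L_F)r$. Then

$$\mathcal E=r^\top(y-Az)-r^\top L_F''z\le o(1)\,(r^\top L_F'r)^{1/2}+o(1)\,|r|\le o(1)\,\mathcal E^{1/2}.$$

Hence $\mathcal E\to0$, and so $r\to0$. ∎
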